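# On the Expressive Power of Higher-Order Graph Spectra

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral invariant Graph Neural Networks (GNNs) built on the usual graph matrices are weaker than 3-WL. Zhang, Zhao and Maron proposed the spectra of token graphs as a way past this limit and asked how expressive such higher-order spectra are. We first locate them exactly. For every $k\ge2$, the lowest WL level that determines the spectrum of the $k$-token graph is $2k-1$ for the adjacency matrix and $2k+1$ for the Laplacian. We then let the tokens interact. The resulting eigenvalues of order $k$ capture counting logic of quantifier rank $k$, whereas no matrix of order $k$ captures $3k+2$ rounds of 1-WL. Our main result is that eigenvalues alone can identify *every* graph. We construct a token matrix with $2^{O(n)}$ rows, permutation equivariant and affine in the adjacency matrix, whose spectrum determines each $n$-vertex graph up to isomorphism. Every matrix with these properties has $2^{\Omega(n)}$ rows.

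## 1. Introduction

Eigenvalues and eigenspace projections are attractive inputs for a GNN because they depend neither on a numbering of the vertices nor on a choice of eigenbasis. Their expressive power, however, is limited. Zhang et al. (2024) showed that the common architectures based on them are bounded by one model, the Eigenspace Projection GNN (EPNN), which is strictly weaker than 3-WL. They also showed that these features add nothing to higher-order GNNs.

As a remedy, they suggested using the spectrum of a larger matrix. Their candidate was the $k$-token graph, whose vertices are the placements of $k$ tokens on the input graph. They hypothesized that its spectral features strengthen higher-order GNNs, and asked for tight lower and upper bounds in the Weisfeiler-Lehman (WL) hierarchy. Behind this lies an older question from the work of Rudolph (2002) and Audenaert et al. (2007): can a matrix of this kind have a spectrum that determines every graph, and how large must it be?

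**Current work.** We study the matrices that are permutation equivariant and affine in the adjacency matrix. This class contains the adjacency and Laplacian matrices of all token graphs.

Our first result gives the exact WL level of token graph spectra. The known upper bound of $(2k+1)$-WL drops by two levels for the adjacency matrix, while it is tight for the Laplacian. This confirms the hypothesis of Zhang et al. (2024): Laplacian projection tensors strictly increase the power of a $2k$-IGN.

We next ask what eigenvalues can simulate. We introduce *interacting token matrices*, in which tokens of several species move and interact in pairs. With $k$ tokens, the spectrum determines $t$ rounds of $d$-FWL whenever $d+t\le k$. A linear bound on the number of rounds is unavoidable, even for 1-WL.

Finally, we determine the size of the smallest complete spectral invariant. There is an obvious one with $n!$ rows: the diagonal matrix that lists a binary code of every relabelling of the graph. We prove that the optimal size is $2^{\Theta(n)}$ and is attained by an interacting token matrix. The following table summarizes the results.

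| Spectrum of | Positive result | Limit |
|---|---|---|
| $k$-token adjacency matrix | not determined by $(2k-2)$-WL | determined by $(2k-1)$-WL |
| $k$-token Laplacian | not determined by $2k$-WL | determined by $(2k+1)$-WL |
| best matrix of order $k$ | determines quantifier rank $k$ | misses $3k+2$ rounds of 1-WL |
| best matrix with $N$ rows | complete for some $N=2^{O(n)}$ | incomplete unless $N=2^{\Omega(n)}$ |

## 2. Related Models

### 2.1. Spectral invariant GNNs

Fürer (2010), Rattan and Seppelt (2023) and Arvind et al. (2024) compared eigenspace projections with WL tests. Rattan and Seppelt also characterized WL levels spectrally, using families of matrices. Gai et al. (2025) determined the homomorphism expressivity of EPNN and extended their analysis to higher orders. Hordan et al. (2026) showed that no WL level is complete on multigraphs with simple spectrum.

### 2.2. Token graphs

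Rudolph (2002) proposed token graph spectra as graph invariants; see Dalfó et al. (2021) for the Laplacian version. Audenaert et al. (2007) proved that strongly regular graphs with equal parameters have cospectral 2-token graphs, and found by computation that three tokens separate many such graphs. Alzaga et al. (2010) and Barghi and Ponomarenko (2009) proved that no fixed $k$ gives a complete invariant. The former bounded the $k$-token spectrum by $2k$-FWL, and Gai et al. (2025) bounded it by Local $2k$-GNN. We know of no matching lower bound for general $k$.

### 2.3. Complete invariants

GNNs become universal when given unique node identifiers, either at random (Abboud et al., 2021) or by pooling over all $n!$ numberings (Murphy et al., 2019). On the spectral side, Xiang (2026) proved that *almost all* graphs are determined by their generalized spectrum, and Vinci et al. (2014) studied the spectra of quantum Ising models as invariants. Miller and Lee (2026) state a completeness result for the sorted output distribution of a quantum circuit, which is a different kind of invariant. Our completeness theorem concerns all graphs and uses only the eigenvalues of one affine matrix.

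## 3. Preliminaries

Multisets are written $\{\!\{\ \}\!\}$. Graphs are finite, simple and undirected, and may have isolated vertices. An $n$-vertex graph has vertex set $V=[n]$, adjacency matrix $A$ and Laplacian $L$. The all-one matrix is $J$, and $\hom(F,G)$ is the number of homomorphisms from $F$ to $G$.

**WL tests.** We use the GNN convention, in which $(d+1)$-WL is equivalent to $d$-FWL, and 2-WL is equivalent to 1-WL (color refinement). One invariant *determines* another if any two graphs that agree on the first also agree on the second.

**Types.** Let $G$ be a graph, possibly with vertex labels. The atomic type $\mathsf{atp}(x)$ of a tuple $x\in V^j$ records the equalities, adjacencies and labels of its entries. Given $q$, put $\tau_q(x)=\mathsf{atp}(x)$ if $j=q$, and
$$\tau_q(x)=\big(\mathsf{atp}(x),\{\!\{\tau_q(xv):v\in V\}\!\}\big)\quad\text{if }j<q.$$
The *$q$-type* of $G$ is the value of $\tau_q$ on the empty tuple. It carries the same information as first-order logic with counting up to quantifier rank $q$.

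By induction on $t$, if $j+t\le q$ then $\tau_q(x)$ determines the round-$t$ color under $d$-FWL of every $d$-tuple of entries of $x$. Hence the $q$-type determines the outcome of $t$ rounds of $d$-FWL whenever $d+t\le q$.

**Higher-order graph matrices.** A *graph matrix* on $n$ vertices consists of a finite set $\Omega$ with an action of $S_n$, together with real symmetric $\Omega\times\Omega$ matrices
$$M(G)=M_\emptyset+\sum_{e\in E_G}M_e$$
satisfying $M(\pi G)(\pi a,\pi b)=M(G)(a,b)$ for all $\pi\in S_n$. Without the affine condition, a $1\times1$ matrix could simply store a canonical code of $G$.

The *dimension* of $M$ is $|\Omega|$. It has *order at most $k$* if for each $a\in\Omega$ there is a set of at most $k$ vertices such that every even permutation fixing these vertices fixes $a$. This covers matrices indexed by sets or tuples of at most $k$ vertices, with any number of channels. We call $M$ *complete* if $M(G)$ and $M(H)$ are cospectral only when $G\simeq H$.

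## 4. Spectra of Token Graphs

The $k$-token graph $G^{\{k\}}$ has the $k$-subsets of $V$ as its vertices. Two subsets are adjacent if their symmetric difference is an edge of $G$.

**Theorem 4.1.** *Let $k\ge2$.*

*(a) The adjacency spectrum of $G^{\{k\}}$ is determined by $(2k-1)$-WL, but not by $(2k-2)$-WL.*

*(b) The Laplacian spectrum of $G^{\{k\}}$ is determined by $(2k+1)$-WL, but not by $2k$-WL.*

The proof is in Appendix A.2. We expand the spectral moments into homomorphism counts, find the largest treewidth that occurs, and show that one term of this treewidth does not cancel. The two matrices differ because the adjacency matrix only reacts when two tokens meet at one vertex, whereas the Laplacian also reacts to tokens at the two ends of an edge.

**Remark 4.2.** Strongly regular graphs with equal parameters are indistinguishable by 3-WL. The case $k=2$ of (a) therefore contains the main theorem of Audenaert et al. (2007).

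**Implications.** Consider the architecture proposed by Zhang et al. (2024). It is a $2k$-IGN whose input at a $2k$-tuple $(x,y)$ includes, besides the atomic type, all pairs $(\lambda,P_\lambda(S,S'))$. Here $S,S'$ are the $k$-sets enumerated by $x,y$, and the $P_\lambda$ are the eigenspace projections of the token graph. The extra feature is left empty if $x$ or $y$ repeats a vertex.

**Corollary 4.3.** *For $k\ge2$ and the Laplacian matrix, this architecture is strictly more expressive than $2k$-WL and is bounded by $(2k+1)$-WL.*

## 5. Interacting Token Matrices

We now allow several species of tokens, a varying number of tokens, and interactions between pairs of tokens.

**Definition 5.1.** Let $\kappa=(k_1,\dots,k_r)$. A *configuration* is a tuple $(S_1,\dots,S_r)$ of vertex sets with $|S_i|\le k_i$. Put $S_0=V$. The *interacting token matrix* $T_\kappa(G)$ is indexed by configurations and has the following entries:

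- $\theta_i$ between configurations that differ by sliding one token of species $i$ along an edge;
- $\gamma_i$ between configurations that differ by adding or removing one token of species $i$;
- $\sum_{0\le i\le j\le r}\mathbf 1_{S_i}^\top(\alpha_{ij}I+\beta_{ij}A+\eta_{ij}J)\mathbf 1_{S_j}$ on the diagonal;
- $0$ elsewhere.

The weights $\theta_i,\gamma_i,\alpha_{ij},\beta_{ij},\eta_{ij}$ are fixed real numbers, algebraically independent over $\mathbb Q$.

This is a graph matrix of order at most $\sum_ik_i$. For $r=1$, special values of the weights give the direct sum of the adjacency or Laplacian matrices of the token graphs $G^{\{j\}}$, $j\le k_1$.

Algebraic independence is only a convenience. There are finitely many $n$-vertex graphs, so the weights need only avoid the zeros of finitely many nonzero polynomials. Almost all real weights, and suitable integer weights, are equally expressive.

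### 5.1. Expressive power at a fixed order

**Theorem 5.2.** *Let $\kappa=(1,\dots,1)$ have $k$ entries. The spectrum of $T_\kappa(G)$ determines the $k$-type of $G$. In particular, it determines $t$ rounds of $d$-FWL whenever $d+t\le k$.*

The proof is in Appendix A.3. This matrix has dimension $(n+1)^k$, and no projections or message passing are used. Its spectrum determines $k-1$ rounds of 1-WL. Up to a constant factor, no matrix of order $k$ does better.

**Theorem 5.3.** *For every $k\ge1$ there are graphs $G,H$ with the same number of vertices that are distinguished by $3k+2$ rounds of 1-WL, although $M(G)$ and $M(H)$ are cospectral for every graph matrix $M$ of order at most $k$.*

We derive this in Appendix A.5 from a known result on pathwidth. In particular, for fixed $k$, no WL test run to stability is a lower bound for the $k$-token spectrum.

## 6. A Complete Spectral Invariant

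We now let the number of tokens grow with the graph. Our main result is the following.

**Theorem 6.1.** *For every $n$ there is a vector $\kappa$ with $O(\log n)$ entries and $\sum_ik_i=O(n)$ such that $T_\kappa$ has dimension $2^{O(n)}$ and is complete on $n$-vertex graphs.*

Theorem 5.2 with $k=n$ would give dimension $(n+1)^n$. To avoid this, we freeze most tokens and use them as vertex labels. The labels may use only $O(n)$ bits in total, which is too few for unique identifiers. They must also be decodable in few rounds, since each round costs one mobile token. We use labels of the following form.

A *scheme of height $h$* on $V$ consists of sets $V=V_0\supseteq V_1\supseteq\dots\supseteq V_h$ with $|V_{i+1}|\le\frac78|V_i|$ and $|V_h|=1$, together with maps $\ell_i:V_i\to\{0,1\}^{32}$ for $i<h$. It labels each vertex by the levels it belongs to and by its bits at those levels. Note that $h\le\log_{8/7}n$.

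**Proposition 6.2.** *Every graph $G$ has a scheme $\zeta$, of some height $h$, such that $6h$ rounds of 2-FWL distinguish $(G,\zeta)$ from $(H,\zeta')$ for every graph $H\not\simeq G$ and every scheme $\zeta'$ on $H$.*

Both statements are proved in Appendix A.4. The key step is a sunflower argument. It shows that, after random labelling and four rounds of refinement, a vertex without twins is likely to be the only vertex in some relation to another vertex. A constant fraction of the vertices can therefore be removed without losing information, and this step is repeated.

The dimension in Theorem 6.1 is optimal up to the constant in the exponent.

**Theorem 6.3.** *Every complete graph matrix on $n$ vertices has dimension $2^{\Omega(n)}$.*

The proof, in Appendix A.5, adapts the support argument for symmetric circuits (Dawar and Wilsenach, 2020). For token graphs, the corresponding bound $k=\Omega(n)$ is due to Alzaga et al. (2010).

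**Corollary 6.4.** *The smallest dimension of a complete graph matrix on $n$ vertices is $2^{\Theta(n)}$.*

## 7. Conclusion

We have found the exact WL level of token graph spectra and shown that the order of a matrix controls how many refinement rounds its eigenvalues can simulate. We have also shown that eigenvalues become complete at dimension $2^{\Theta(n)}$. The last result concerns expressive power only. Its constants are large, and it does not give an efficient isomorphism test.

**Open questions.** Theorem 6.1 uses $O(\log n)$ species and generic weights. We do not know whether a bounded number of species suffices, or whether the adjacency spectra of all ordinary token graphs together determine a graph. The exact WL level for the normalized Laplacian of $G^{\{k\}}$ is also not settled here.

## A. Proofs

Appendix A.1 states the published results we use. Appendices A.2, A.3 and A.4 prove Theorems 4.1, 5.2 and 6.1. Appendix A.5 gives the counterexamples for Theorems 5.3 and 6.3.

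### A.1. Preliminary

Two real symmetric matrices of the same size are cospectral if and only if all their powers have equal traces. We also use the following facts, in which $w\ge1$.

**Fact 1** (Dvořák, 2010; Dell et al., 2018). Graphs $G,H$ are indistinguishable by $(w+1)$-WL if and only if $\hom(F,G)=\hom(F,H)$ for every $F$ of treewidth at most $w$.

**Fact 2** (Neuen, 2024; Seppelt, 2024; Lanzinger and Barceló, 2024). Let $p=\sum_Fc_F\hom(F,\cdot)$ be a finite sum over pairwise non-isomorphic graphs. If $c_F\ne0$ for some $F$ of treewidth greater than $w$, then $(w+1)$-WL does not determine $p$.

**Fact 3** (Seppelt, 2024). If $F$ has pathwidth greater than $w$, then there are graphs $G,H$ with $\hom(F,G)\ne\hom(F,H)$ and with equal homomorphism counts from all graphs of pathwidth at most $w$.

**Fact 4** (Cai et al., 1992). There is $\varepsilon>0$ such that, for all large $n$, some two non-isomorphic $n$-vertex graphs are indistinguishable by $\lfloor\varepsilon n\rfloor$-WL.

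**Fact 5** (Dixon and Mortimer, 1996, Theorem 5.2B). Let $n$ be large and $1\le j\le n/4$. For every subgroup of $S_n$ of index less than $\binom nj$, there is a set of fewer than $j$ points such that the subgroup contains all even permutations fixing these points.

**Fact 6** (Deza, 1974). Suppose that more than $b^2-b+1$ distinct sets of size $b$ have pairwise intersections of a common size. Then they form a *sunflower*: all pairwise intersections equal one set $K$. The parts outside $K$, called *petals*, are disjoint.

**Fact 7** (Erdős, 1945). A real linear form with $\delta\ge1$ nonzero coefficients vanishes on a uniformly random $0/1$ vector with probability at most $\binom{\delta}{\lfloor\delta/2\rfloor}2^{-\delta}\le\delta^{-1/2}$.

### A.2. Proof of Theorem 4.1

We read traces of operator products as homomorphism counts, as in Grohe et al. (2022). A *diagram with $k$ strands* is a word in the four kinds of letters below, together with a permutation $\sigma\in S_k$. Each letter is an operator on $\mathbb R^{V^k}$ and also an instruction for building a multigraph. The multigraph starts with $k$ vertices, one current vertex per strand.

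- **Step $\mathsf A_i$** applies $A$ in coordinate $i$. It attaches a new vertex to the current vertex of strand $i$ and makes the new vertex current.
- **Rung $\mathsf R_{ij}$** multiplies by $A(x_i,x_j)$. It joins the current vertices of strands $i\neq j$.
- **Leaf $\mathsf D_i$** multiplies by $\deg(x_i)$. It attaches a leaf to the current vertex of strand $i$.
- **Collision $\mathsf C_{ij}$** multiplies by $\mathbb I[x_i=x_j]$. It identifies the current vertices of strands $i\neq j$.

At the end, the current vertex of strand $i$ is identified with the initial vertex of strand $\sigma(i)$. Let $F$ be the resulting multigraph. The trace of the word times the corresponding coordinate permutation is $\hom(F,G)$. This count is zero if $F$ has a loop, and it is unchanged by merging parallel edges.

**Lemma A.1.** *A diagram with $k$ strands has treewidth at most $2k$. If $k\ge2$ and the diagram has only steps and collisions, its treewidth is at most $2k-2$.*

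*Proof.* Treat each identification as an edge to be contracted afterwards. For each letter, form a bag from the initial vertices, the current vertices and the new vertex, if there is one. This is a path decomposition of width at most $2k$.

For the second claim, follow the strands cyclically through $\sigma$. Let $F'$ be the multigraph whose vertices are the collisions $c_1,\dots,c_p$, in order, and whose edges are the strand segments between successive collisions. The diagram arises from $F'$ by subdividing or contracting edges and adding disjoint cycles and isolated vertices. Its treewidth is therefore at most $\max(2,\operatorname{tw}F')$, and we may assume $p\ge1$.

Just after $c_t$, look backwards along each strand for its most recent collision, if it has any. Let $B_t$ be the set of collisions found, and put $B_0=B_p$. Two strands give $c_t$, so $|B_t|\le k-1$. Moreover, $B_t\subseteq B_{t-1}\cup\{c_t\}$, and each segment ending at $c_t$ starts in $B_{t-1}$. Thus the bags $B_0\cup B_{t-1}\cup\{c_t\}$ form a path decomposition of $F'$ of width at most $2k-2$. ∎

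**Expanding the moments.** Put $P=\prod_{i<j}(I-\mathsf C_{ij})$ and
$$\hat A=\sum_i\mathsf A_i,\qquad \hat L=\sum_i\mathsf D_i-2\sum_{i<j}\mathsf R_{ij}-\sum_i\mathsf A_i.$$
Functions on $k$-subsets correspond to symmetric functions on injective $k$-tuples. Hence, for $M\in\{A,L\}$ and $m\ge1$,
$$\operatorname{tr}M(G^{\{k\}})^m=\frac1{k!}\sum_{\sigma\in S_k}\operatorname{tr}\big((P\hat M)^m\sigma\big).$$

Expanding the factors $\hat M$ gives a sum over collision-free diagrams $C$ with $m$ edges. For $M=A$, these have only steps and have weight $\omega(C)=1$. For $M=L$, the weight is $\omega(C)=(-1)^{\#\text{steps}}(-2)^{\#\text{rungs}}$.

Say that two vertices of $C$ *conflict* if they are simultaneously current on different strands. The factors $P$ require conflicting vertices to have different images. We discard the diagrams in which a vertex conflicts with itself, since they contribute zero. Inclusion–exclusion then gives
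$$\operatorname{tr}M(G^{\{k\}})^m=\frac1{k!}\sum_C\omega(C)\sum_X(-1)^{|X|}\hom(C/X,G).\tag{1}$$
Here $X$ ranges over sets of unordered conflicting pairs, and $C/X$ identifies each pair in $X$.

Each $C/X$ is a diagram, obtained by inserting collisions. Lemma A.1 and Fact 1 now prove both upper bounds. For the lower bounds, we need diagrams of the largest possible treewidth.

**Lemma A.2.** *For $k\ge2$, some diagram of steps and rungs with $k$ strands is a simple graph with degrees in $\{2,3\}$ and a $K_{2k+1}$ minor. For $k\ge3$, some diagram of steps and collisions with $k$ strands is a simple graph with degrees in $\{2,4\}$ and a $K_{2k-1}$ minor.*

*Proof.* Divide the cyclic word into periods indexed by $\mathbb Z_{2k+1}$. For each $a\in\mathbb Z_{2k+1}$, let a strand traverse a path $Q_a$ during periods $a,\dots,a+k-1$ and then step to the start of $Q_{a+k}$. Exactly $k$ paths are active in each period, so this uses $k$ strands.

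Any two indices differ by $\pm j$ for some $1\le j\le k$. If $j=k$, their paths are joined by a step. If $j<k$, their paths are active in a common period, and we put a rung between them there. Let every strand take at least three steps between successive rungs. The graph is then simple with degrees in $\{2,3\}$, and the paths $Q_a$ are the branch sets of a $K_{2k+1}$ minor.

For the second claim, start with this construction on $k-1$ strands and add a $k$-th strand. Replace each rung between strands $i$ and $j$ by a collision of strands $k$ and $i$, followed in the same period by a collision of strands $k$ and $j$. Let every strand take at least three steps between successive collisions. Segments of strand $k$ now take the place of the rungs, so the graph has a $K_{2k-1}$ minor. It is simple with degrees in $\{2,4\}$. ∎

*Proof of the lower bounds.* For $M=A$ and $k=2$, take the 6-cycle and two disjoint triangles. They are indistinguishable by 2-WL, and only the second has a triangle in its 2-token graph. The third moments therefore differ.

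In all other cases, let $F$ be the appropriate graph from Lemma A.2 and put $m=|E_F|$. It has treewidth $2k$ if $M=L$ and $2k-2$ if $M=A$, and it occurs in (1). By Fact 2, it suffices to show that all its occurrences have the same sign.

Consider a term $(C,X)$ that yields $F$. Since $C$ has exactly $m$ edges, no parallel edges are merged.

Suppose that some strand has no step. Then $\sigma$ fixes it, because otherwise its vertex would conflict with itself. Deleting this vertex from $C/X$ leaves, up to isolated vertices, a subgraph of a diagram of the same kind with $k-1$ strands. By Lemma A.1, the treewidth of $F$ would be at most $2k-1$ for $M=L$ and at most $2k-3$ for $M=A$, a contradiction.

So every strand has a step. There are no leaf letters, since $F$ has minimum degree two. Hence every vertex of $C$ has one incoming and one outgoing step.

- If $M=L$, any identification would create a vertex of degree at least four. Thus $X=\emptyset$, and the sign is $(-1)^m$.
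- If $M=A$, each vertex of degree four comes from exactly two vertices of $C$, and each other vertex comes from one. Thus $|X|$ is the number of vertices of degree four in $F$.

In both cases the sign depends only on $F$. ∎

*Proof of Corollary 4.3.* A $2k$-IGN is as expressive as $2k$-WL started from its input coloring (Maron et al., 2019; Geerts and Reutter, 2022). The inputs determine the spectrum, since $\lambda$ has multiplicity $\operatorname{tr}P_\lambda$. Theorem 4.1(b) gives the strict improvement.

For the upper bound we argue as in Alzaga et al. (2010). Multiplication by $L(G^{\{k\}})$ sums over one new vertex, which replaces at most one token, with weights determined by atomic types. By induction, the $(S,S')$ entry of each power is a function of the stable $2k$-FWL color of $(x,y)$. Each $P_\lambda$ is a polynomial in $L(G^{\{k\}})$ with coefficients determined by the spectrum. Thus the stable $2k$-FWL colors determine the input features, and hence also their $2k$-WL refinement. ∎

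### A.3. Proof of Theorem 5.2

We prove a stronger statement, whose case $p=0$ is Theorem 5.2. A tuple $S=(S_1,\dots,S_p)$ of vertex sets labels each vertex by the sets that contain it.

**Lemma A.3.** *Let $\kappa=(k_1,\dots,k_p,1,\dots,1)$ end with $q$ ones. Among $n$-vertex graphs, the spectrum of $T_\kappa(G)$ determines the multiset of $q$-types of $(G,S)$, where $S$ ranges over the tuples with $|S_i|\le k_i$.*

*Proof.* The determinant of $T_\kappa(G)$ is an integer polynomial in the weights. By algebraic independence, the spectrum determines this polynomial, and hence all its specializations.

Call the last $q$ species *probes*. Let $N_j\in\{0,1\}$ indicate whether probe $j$ is present, and if so let $x_j$ be its position. Put $N_0=1$ and $N_{q+1}=0$. Set every $\theta_i$ to $0$. Set $\gamma_i$ to $1$ for the probes and to $0$ for the other species. Specialize the diagonal to
$$\sum_{j=0}^qa_j(N_j-N_{j+1})+W+\Lambda\sum_{j=1}^{q-1}N_{j+1}(1-N_j),$$
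where, summing over the probes that are present,
$$W=\sum_{i<j}\big(b_{ij}\mathbb I[x_i=x_j]+c_{ij}A(x_i,x_j)\big)+\sum_{i\le p}\sum_jd_{ij}\mathbb I[x_j\in S_i].$$
All of $a_j,b_{ij},c_{ij},d_{ij},\Lambda$ are independent variables. Each term has the form allowed in Definition 5.1, with the constant term supplied by $\eta_{00}$.

The leading coefficient of the determinant in $\Lambda$ is a nonzero constant, independent of $G$, times a principal minor. This minor is indexed by the configurations whose coefficient of $\Lambda$ vanishes. These are the pairs $(S,x)$ in which the probes present are $1,\dots,j$ for some $0\le j\le q$, with positions $x\in V^j$.

For each $S$, these configurations form a rooted tree in which $x$ has the children $xv$. The off-diagonal entries are $1$ on tree edges and $0$ elsewhere, and the diagonal entry at $x\in V^j$ is $a_j+W_S(x)$. Gaussian elimination from the leaves shows that the minor equals $\prod_{S,x}f_S(x)$, where
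$$f_S(x)=a_j+W_S(x)-\sum_{v\in V}\frac1{f_S(xv)}\tag{2}$$
and the sum is omitted for $j=q$. The difference $f_S(x)-a_j$ involves none of $a_0,\dots,a_j$. In particular, $f_S(x)\ne0$.

Only the factors $f_S(\emptyset)$ involve $a_0$, and they are monic and linear in it. The roots of the minor as a polynomial in $a_0$ therefore determine the multiset $\{\!\{f_S(\emptyset)\}\!\}_S$.

It remains to show that $f_S(x)$ determines $\tau_q(x)$. We use downward induction on $j$. The linear form $W_S(x)$ encodes $\mathsf{atp}(x)$, which settles $j=q$. For $j<q$, equation (2) is the partial fraction expansion of $f_S(x)$ in the variable $a_{j+1}$. Its constant part gives $W_S(x)$. Its poles and residues give the multiset $\{\!\{f_S(xv):v\in V\}\!\}$, to which the induction hypothesis applies. ∎

### A.4. Proof of Proposition 6.2 and Theorem 6.1

The induction requires structures more general than graphs.

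**Pair colorings.** A *pair coloring* $\chi$ on $V$ assigns a color to each ordered pair. We require that $\chi(u,v)$ records whether $u=v$, as well as the colors $\chi(v,u)$, $\chi(u,u)$ and $\chi(v,v)$. A graph is represented by its atomic types. For a labelling $\ell$, put $\chi^\ell(u,v)=(\chi(u,v),\ell(u),\ell(v))$.

The rounds of 2-FWL are $\chi_0=\chi$ and
$$\chi_{t+1}(u,v)=\big(\chi_t(u,v),\{\!\{(\chi_t(u,w),\chi_t(w,v)):w\in V\}\!\}\big).$$
Each $\chi_t$ is again a pair coloring. We write $\chi\sim_t\chi'$ if $\chi_t$ and $\chi'_t$ have the same multiset of colors.

**Twins and distances.** Distinct vertices are *twins* if exchanging them is an automorphism of $\chi$. Being equal or twins is an equivalence relation. Define
$$d_t(u,v)=|\{w:\chi_t(u,w)\ne\chi_t(v,w)\}|.$$
This is a metric, it is nondecreasing in $t$, and it is determined by $\chi_{t+1}(u,v)$. For $u\ne v$ it is at least $2$, because $w=u$ and $w=v$ are counted.

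The *class of $x$ over $y$* is $\{u:\chi_4(y,u)=\chi_4(y,x)\}$. Let $s(x)$ be the smallest size of this class over all $y\ne x$.

Babai (1981) bounded such distances from below in primitive coherent configurations and then separated vertices by a random choice. We follow the same plan, but need a bound for arbitrary colorings after a constant number of rounds.

**Lemma A.4.** *Suppose that $x$ has no twin, $x'\ne x$ and $\chi_4(x',x')=\chi_4(x,x)$. Then $s(x)\le27\,d_3(x,x')^3$.*

*Proof.* Write $s=s(x)$ and $\delta=d_3(x,x')$, and suppose that $s>27\delta^3$.

*Step 1: some $z_0\notin\{x,x'\}$ satisfies $\chi(x,z_0)\ne\chi(x',z_0)$.* Otherwise $d_0(x,x')=2$. Choose $u\ne x$ in the class of $x$ over $x'$. Then $u\neq x'$, $d_0(u,x')=2$ and $\chi(x',u)=\chi(x',x)$. It follows that
$$\chi(x,u)=\chi(x',u)=\chi(x',x)=\chi(u,x).$$
This color equals its own reverse, so $\chi(x,x')=\chi(x',x)$. Thus $x$ and $x'$ are twins, a contradiction.

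*Step 2: a system of small sets.* Let $B(u)=\{v:d_0(u,v)\le\delta\}$. Let $Z(u)$ consist of the pairs $(z,\chi(u,z))$ such that $z\ne u$ and at least one third of the vertices $v\in B(u)$ satisfy $\chi(v,z)\ne\chi(u,z)$. Double counting gives $|Z(u)|\le3\delta$.

Whether $v\in B(u)$ is determined by $\chi_1(u,v)$. Whether $(z,a)\in Z(u)$ is therefore determined by $\chi_2(u,z)$ and $a$. Consequently
$$g(u,v):=|Z(u)\cap Z(v)|$$
is determined by $\chi_3(u,v)$.

We claim that $Z(x)\ne Z(x')$. The ball $B(x')$ contains the class of $x$ over $x'$, so it has at least $s\ge3\delta$ elements. It differs from $B(x)$ in at most $d_1(x,x')\le\delta$ elements. Hence $B(x)\cap B(x')$ contains at least two thirds of each ball.

Each vertex of this intersection disagrees at $z_0$ with $x$ or with $x'$. So for some $u\in\{x,x'\}$, at least half of the intersection disagrees with $u$, and $(z_0,\chi(u,z_0))\in Z(u)$. By Step 1, this pair is not in the other set. This proves the claim.

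Since $g(x,x)=g(x',x')$, the sets $Z(x)$ and $Z(x')$ have a common size $b\le3\delta$, and $c:=g(x,x')<b$.

*Step 3: a sunflower.* Let $Y$ be the class of $x$ over $x'$, so $|Y|\ge s$. Each $u\in Y$ satisfies
$$|Z(u)|=b,\qquad g(x',u)=c,\qquad d_3(u,x')=\delta.$$
Thus $g(u,v)=g(x',v)=c$ for all but at most $\delta$ vertices $v\in Y$, and $u$ itself is one of the exceptions.

Starting with $x$, repeatedly select a vertex of $Y$ and discard its exceptions. This selects at least $s/\delta>27\delta^2\ge3b^2$ vertices, whose sets pairwise intersect in exactly $c$ elements. By Fact 6, these sets form a sunflower. Let $K$ be its kernel.

*Step 4: the contradiction.* Choose $e=(z,a)\in Z(x)\setminus K$. Since $z\ne x$, the set $\{v:e\in Z(v)\}$ contains the class of $x$ over $z$ and has at least $s$ elements.

Take $3\delta$ selected vertices $u_1,\dots,u_{3\delta}$ other than $x$. Their petals are disjoint and avoid $e$. If $e\in Z(v)$, then $Z(v)$ has fewer than $3\delta$ other elements, so it misses the petal of some $u_i$. For this $i$,
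$$g(u_i,v)=|K\cap Z(v)|<g(x,v),$$
and so $\chi_3(u_i,v)\ne\chi_3(x,v)$. The triangle inequality through $x'$ now gives
$$s\le\sum_{i=1}^{3\delta}d_3(x,u_i)\le3\delta\cdot2\delta,$$
contradicting $s>27\delta^3$. ∎

Given $\ell:V\to\{0,1\}^{32}$, put $\psi=(\chi^\ell)_4$. We say that $y$ *pins* $x$ if $x$ is the only vertex $u$ with $\psi(y,u)=\psi(y,x)$. Every vertex pins itself.

**Lemma A.5.** *Let $|V|\ge2$, let $x$ have no twin, and let $\ell$ be uniformly random. With probability at least $3/4$, some $y\ne x$ pins $x$.*

*Proof.* Choose $y$ attaining $s=s(x)$. Since $\psi$ refines $\chi_4$, only the $s-1$ other members $x'$ of the class of $x$ over $y$ can satisfy $\psi(y,x')=\psi(y,x)$. Fix one, and put $\delta=d_3(x,x')\ge2$. Lemma A.4 applies and gives $s\le27\delta^3\le\delta^8$.

If $\psi(y,x')=\psi(y,x)$, then $\psi(x',x')=\psi(x,x)$, and hence
$$\{\!\{(\chi_3(x,w),\ell(w)):w\in V\}\!\}=\{\!\{(\chi_3(x',w),\ell(w)):w\in V\}\!\}.$$
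Number the colors of $\chi_3$ by distinct integers. Then
$$\sum_w\big(\chi_3(x,w)-\chi_3(x',w)\big)\,\ell(w)=0$$
in each of the 32 independent coordinates. Exactly $\delta$ coefficients are nonzero. By Fact 7, this has probability at most $\delta^{-16}\le s^{-2}$. The total failure probability is at most $(s-1)/s^2\le1/4$. ∎

**Lemma A.6.** *Let $\chi$ be a pair coloring on $V$ with $N=|V|\ge2$. There are a labelling $\ell:V\to\{0,1\}^{32}$ and a nonempty set $U\subseteq V$ with $|U|\le7N/8$ that have the following property. Let $\chi'$ be a pair coloring on $N$ vertices, with a labelling $\ell'$ and a vertex subset $U'$. If the restrictions $(\chi^\ell)_6|_U$ and $(\chi'^{\ell'})_6|_{U'}$ are isomorphic, then $\chi$ and $\chi'$ are isomorphic.*

*Proof.* In each of two cases we choose $\ell$ and $U$, and extend any isomorphism $\pi:U\to U'$ of the restrictions to a color-preserving map on $V$. Such a map is injective because colors record equality. It is then an isomorphism, because both vertex sets have size $N$.

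*Case 1: at least half of the vertices have twins.* Let $\ell$ be constant, and let $U$ contain one vertex from each twin class. Then $|U|\le3N/4$.

The color $\chi_1(u,v)$ determines whether $u$ and $v$ are twins. Thus distinct vertices of $U'$ lie in distinct twin classes. Moreover, $\chi_2(y,y)$ determines the size of the twin class of $y$ and the color between its distinct members. Colors between two different twin classes are constant. Mapping the class of each $y\in U$ bijectively onto the class of $\pi y$ therefore preserves colors.

*Case 2: more than half of the vertices have no twin.* By Lemma A.5, there is an $\ell$ for which at least $3N/8$ vertices $x$ are pinned by a vertex $y(x)\ne x$. In the graph with the edges $\{x,y(x)\}$, every subgraph has at most as many edges as vertices. This graph is therefore 3-colorable, so it has an independent set $X$ consisting of at least $N/8$ of these vertices $x$.

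Put $U=V\setminus X$, and redefine $y(x)=x$ for $x\in U$. Now every $x$ is pinned by $y(x)\in U$.

Write $\psi=(\chi^\ell)_4$ and $\psi'=(\chi'^{\ell'})_4$. The map $\pi$ preserves $\psi_2$ on $U$. The color $\psi_1(y,y)$ determines the multiset $\{\!\{\psi(y,u):u\in V\}\!\}$. So for each $x$ there is exactly one vertex $\pi x$ with
$$\psi'(\pi y(x),\pi x)=\psi(y(x),x).$$

Let $x_1,x_2\in V$ and put $y_i=y(x_i)$. The color $\psi_2(y_1,y_2)$ determines the multiset
$$\{\!\{(\psi(y_1,u),\psi(u,v),\psi(v,y_2)):u,v\in V\}\!\}.$$
Exactly one triple starts with $\psi(y_1,x_1)$ and ends with $\psi(x_2,y_2)$. Comparing its middle entry in the two structures gives $\psi(x_1,x_2)=\psi'(\pi x_1,\pi x_2)$. ∎

*Proof of Proposition 6.2.* We show by induction on $|V|$ that every pair coloring $\chi$ has a scheme $\zeta$, of some height $h$, such that $\chi^\zeta\sim_{6h}\chi'^{\zeta'}$ implies $\chi\simeq\chi'$. The hypothesis forces the two structures to have the same number of vertices and the two schemes to have the same height. For $|V|=1$, take $h=0$.

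For $|V|\ge2$, take $\ell_0=\ell$ and $V_1=U$ from Lemma A.6, and put $\hat\chi=(\chi^{\ell_0})_6|_{V_1}$. By induction, $\hat\chi$ has a suitable scheme $\hat\zeta$, say of height $h-1$. Prepending $(V,\ell_0)$ to it gives $\zeta$.

For $u,v\in V_1$, the color $(\hat\chi^{\hat\zeta})_t(u,v)$ is a fixed function of $(\chi^\zeta)_{t+6}(u,v)$. This is clear for $t=0$. In each later round, we discard from the multiset the vertices $w\notin V_1$, which are recognized by their labels.

Suppose that $\chi^\zeta\sim_{6h}\chi'^{\zeta'}$. Define $\hat\chi'$ and $\hat\zeta'$ from $\chi'$ and $\zeta'$ in the same way. The previous paragraph gives $\hat\chi^{\hat\zeta}\sim_{6(h-1)}\hat\chi'^{\hat\zeta'}$. Hence $\hat\chi\simeq\hat\chi'$ by induction, and $\chi\simeq\chi'$ by Lemma A.6. ∎

*Proof of Theorem 6.1.* Put $\rho=7/8$, $h_n=\lfloor\log_{8/7}n\rfloor$ and $q=6h_n+2$. For each $0\le i\le h_n$, let $\kappa$ have 33 entries equal to $\lfloor\rho^in\rfloor$. Append $q$ entries equal to $1$. There are $O(\log n)$ entries, and their sum is at most $264n+q$.

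The number of subsets of $V$ of size at most $\rho^in$ is at most $(e/\rho^i)^{\rho^in}$. The logarithm of the dimension is therefore at most
$$33n\sum_{i\ge0}\rho^i\big(1+i\ln\tfrac87\big)+q\ln(n+1)=O(n).$$

Suppose that $T_\kappa(G)$ and $T_\kappa(H)$ are cospectral. Let $\zeta$ be the scheme for $G$ from Proposition 6.2, with height $h\le h_n$. Encode it as a tuple $S$ of sets. The 33 species of level $i$ hold $V_i$ and the supports of the 32 coordinates of $\ell_i$, and unused species are empty.

By Lemma A.3, there is a tuple $S'$ such that $(G,S)$ and $(H,S')$ have the same $q$-type. Each label then occurs equally often in the two graphs, so $S'$ also encodes a scheme $\zeta'$. Since $q\ge6h+2$, the labelled graphs $(G,\zeta)$ and $(H,\zeta')$ are not distinguished by $6h$ rounds of 2-FWL. Proposition 6.2 gives $G\simeq H$. ∎

### A.5. Counterexamples

Both remaining theorems follow from one lemma.

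**Lemma A.7.** *Let $M$ be a graph matrix of order at most $k$ on $n\ge2k+4$ vertices. If two $n$-vertex graphs $G,H$ have equal homomorphism counts from all graphs of pathwidth at most $3k+1$, then $M(G)$ and $M(H)$ are cospectral.*

*Proof.* Let $\Omega_1,\dots,\Omega_p$ be the orbits of the alternating group on $\Omega$. This group is transitive on injective $k$-tuples. By the definition of order, there is thus an equivariant surjection $\varphi_i$ from these tuples onto $\Omega_i$. Its fibers have a common size $f_i$.

Define a matrix on $V^k\times[p]$ by
$$\tilde M\big((x,i),(y,j)\big)=\frac{M(\varphi_ix,\varphi_jy)}{\sqrt{f_if_j}}$$
for injective $x,y$, and by $0$ otherwise. Then $\operatorname{tr}\tilde M^m=\operatorname{tr}M^m$ for all $m\ge1$.

Each entry of $\tilde M$ is affine in $A$. The alternating group is transitive on injective tuples of length at most $2k+2$. Hence the coefficient of $A(u,v)$ depends only on $i,j$ and the equality pattern of $(x,y,u,v)$. Likewise, the constant term depends only on $i,j$ and the equality pattern of $(x,y)$. Every function of an equality pattern is a linear combination of products of equality indicators.

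Now expand the trace along closed sequences $x^1,\dots,x^m,x^{m+1}=x^1$. Each term counts the assignments that satisfy certain edge and equality constraints. The constraints from the $t$-th factor involve only $x^t$, $x^{t+1}$ and at most two further variables. These variables, together with $x^1$, form the bags of a path decomposition of width at most $3k+1$.

Contracting the equality constraints does not increase pathwidth. So $\operatorname{tr}M(G)^m$ is a linear combination of homomorphism counts from graphs of pathwidth at most $3k+1$, with coefficients independent of $G$. ∎

*Proof of Theorem 5.3.* The complete ternary tree $F$ of height $3k+2$ has pathwidth $3k+2$ (Ellis et al., 1994). Apply Fact 3 with $w=3k+1$ to obtain $G$ and $H$. They have the same number of vertices, since their counts from $K_1$ agree. Adding equally many isolated vertices to both preserves the conclusions of Fact 3, so we may assume $n\ge2k+4$.

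Lemma A.7 gives cospectrality. On the other hand, $t$ rounds of 1-WL determine the homomorphism counts from all rooted trees of height at most $t$, by induction on $t$. Since $\hom(F,G)\neq\hom(F,H)$, the two graphs are distinguished after $3k+2$ rounds. ∎

*Proof of Theorem 6.3.* Take $\varepsilon\le1$ as in Fact 4, let $n$ be large, and put $k=\lfloor\varepsilon n/5\rfloor$. Suppose that $M$ has dimension less than $\binom n{k+1}$. Then the stabilizer of each element of $\Omega$ has index less than $\binom n{k+1}$. By Fact 5, $M$ has order at most $k$.

Since $3k+2\le\lfloor\varepsilon n\rfloor$, Facts 4 and 1 give non-isomorphic $n$-vertex graphs with equal homomorphism counts from all graphs of treewidth at most $3k+1$. By Lemma A.7, their matrices are cospectral. A complete graph matrix therefore has dimension at least $\binom n{k+1}=2^{\Omega(n)}$. ∎
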